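# Byzantine Computability in Communication-Closed Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many asynchronous algorithms for $n$ processes with up to $f$ Byzantine faults, a process sends one message to everyone in each round, moves on after hearing from $n-f$ processes, and discards late messages. Such *communication-closed rounds* are known to support binary consensus exactly when $n\ge 5f+1$. We determine what else they can compute, in complete graphs without signatures.

- Closed rounds are as powerful as unrestricted asynchrony if and only if $n\ge\max(5f,(f+1)^2)+1$. This holds for randomized consensus with arbitrary validity conditions, and for deterministic tasks whose decisions are made by passive learners. The same quadratic bound is necessary and sufficient for *gather* and for *agreement on a core set*, which otherwise need only $3f+1$ processes.
- For every $n\ge 5f+1$, we characterize the consensus problems solvable in closed rounds. The largest core set that can be guaranteed has $n-f-s$ members, where $\lfloor f^2/(n-f)\rfloor\le s\le\lfloor f^2/(n-4f)\rfloor$.
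- Approximate Byzantine vector consensus in $\mathbf R^d$ is solvable in closed rounds if and only if $n\ge\max(5f,\,(d+2)f+\lfloor f/d\rfloor)+1$.

## 1 Introduction

This paper asks how much computational power is lost when an asynchronous Byzantine algorithm is confined to the simplest round structure. The processes are named $1,\dots,n$, and every two are joined by a reliable channel. There are no signatures. At most $f$ processes, chosen before the execution starts, are faulty. We assume $f\ge1$ and $n\ge 3f+1$ throughout.

The adversary controls the faulty processes and the message delays, and sees everything that has happened. A randomized algorithm must be safe in every execution and must terminate with probability 1.

**Closed rounds:** In round $t\ge1$, a process does the following.

1. It sends a message tagged $t$ to every process.
2. It waits for its first $n-f-1$ round-$t$ messages from distinct other processes. We say that it *hears* these processes and itself.
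3. It computes its next state. All other round-$t$ messages are discarded.

Message contents and memory are unrestricted. Processes keep executing rounds after they decide.

Vaidya and Garg [1] examined the cost of this structure for Byzantine vector consensus (BVC). Without restrictions, approximate BVC needs $(d+2)f+1$ processes [1, 2]. For closed rounds in which a process keeps and sends only its current vector, they state the bound $(d+4)f+1$. They compare the gap of $2f$ to the gap between $3f+1$ and $5f+1$ for scalars. This suggests that simple rounds cost a fixed multiple of $f$. We show that for BVC the communication pattern itself costs far less than $2f$, and that for general problems it costs about $f^2$.

We consider the following problems. Except in Section 5, inputs come from a finite set $V$ with $|V|\ge2$. A *configuration* $c$ specifies the set of non-faulty processes and their inputs.

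**Consensus problems:** A consensus problem assigns to each configuration $c$ a set $\mathrm{val}(c)$ of permitted decisions [10]. All non-faulty processes must decide the same member of $\mathrm{val}(c)$. Algorithms for these problems may be randomized.

**Gather and core sets:** In *gather with deficit $g$*, each non-faulty process outputs a partial function from processes to $V$, subject to three conditions.

- *Validity:* An entry for a non-faulty process equals its input.
- *Consistency:* No two outputs have different entries for the same process.
- *Common core:* At least $n-g$ processes have an entry in every output.

*Agreement on a core set* (ACS) also requires the outputs to be identical, so it is a consensus problem. The deficit is $f$ unless stated otherwise. With unrestricted asynchrony, $3f+1$ processes solve gather deterministically [8, 3] and ACS with randomization [7, 9].

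**Tasks for learners:** A *task* assigns to each configuration $c$ a family $\Delta(c)$ of sets of decisions, closed under taking subsets. A *learner* is an extra participant that has no input, never fails, and only receives messages. In closed rounds it hears $n-f$ processes per round. A task is *solvable for learners* if, for every finite number of learners, some deterministic algorithm makes them all decide, with the set of their decisions in $\Delta(c)$.

This is a Byzantine analogue of a colorless task, and gather is an example (Appendix B). Each process can host a learner, so a solution for learners also lets the processes decide.

To see the difficulty, take $f=3$ and $n=16>5f$. Form four groups of four processes, each with a leader. Let every process miss the leaders of the other three groups in every round. Outside its own group, a leader's input is known only on the word of three processes, and those three could be faulty. So none of the four leaders can be in a common core, and gather fails.

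Our contributions are the following.

- $n\ge\max(5f,(f+1)^2)+1$ is necessary and sufficient for closed rounds to solve every consensus problem, and every task for learners, that is solvable asynchronously. It is also the exact bound for gather and for ACS (Theorem 6).
- For $n\ge5f+1$, a finite combinatorial condition characterizes the solvable consensus problems (Theorems 1 and 2). The least achievable deficit for ACS is between $f+\lfloor f^2/(n-f)\rfloor$ and $f+\lfloor f^2/(n-4f)\rfloor$ (Theorems 3 and 4).
- $n\ge\max(5f,(d+2)f+\lfloor f/d\rfloor)+1$ is necessary and sufficient for approximate BVC in closed rounds (Theorems 7 and 8). For $d\ge3$, the round structure therefore costs exactly $\lfloor f/d\rfloor$ processes.

### Earlier Work

The consensus algorithm of Ben-Or [5] and the approximate agreement algorithm of Dolev et al. [6] use closed rounds with $n\ge5f+1$. Attiya, Flam and Welch [3] proved that these problems, and gather, have no closed-round solution when $n\le5f$. They present $5f$ as the boundary for this structure. Our results show that for gather, and for computability in general, no bound linear in $f$ suffices.

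For crash faults, Attiya, Castañeda, Ghosh and Nowak [4] showed that closed rounds and asynchrony solve the same colorless tasks once $n>2f$. They also showed that this fails for general tasks, which is why we restrict attention to tasks for learners.

Our scenarios adapt the covering systems of Fischer, Lynch and Merritt [11]. Our simulation follows the ideas of Borowsky and Gafni [12] and Gafni and Guerraoui [14], and uses the phase-king method [13]. The main new ingredients are Lemmas 2, 4 and 6.

### Notation

We write $[n]=\{1,\dots,n\}$. For $n\ge5f+1$, define

$$
g^*=\begin{cases} f & \text{if } n>(f+1)^2,\\[2pt] f+\lfloor f^2/(n-4f)\rfloor & \text{otherwise.}\end{cases}
$$

Note that $g^*<2f$. A malformed message is always replaced by a fixed well-formed one.

## 2 Consensus Problems

In this section we characterize the consensus problems that closed rounds can solve.

**Definition 1.** A *scenario* is a finite directed graph in which every node has a *name* in $[n]$ and an input. Each node has exactly $n-f$ in-neighbors, itself included, and their names are distinct. The node *hears* these names.

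A *slice* is a set $\sigma$ of at least $n-f$ nodes with distinct names, with the following property: if $v\in\sigma$, and an in-neighbor $w$ of $v$ has a name that occurs in $\sigma$, then $w\in\sigma$. We write $F_\sigma$ for the set of names absent from $\sigma$, and $c_\sigma$ for the configuration given by the names and inputs in $\sigma$.

A *bundle* is a non-empty family of slices of one scenario, every two of which share a node.

### 2.1 Necessary Condition for Consensus

**Theorem 1.** *If a consensus problem is solvable in closed rounds, then*

$$
\bigcap_{\sigma\in\mathcal B}\mathrm{val}(c_\sigma)\neq\emptyset\quad\text{for every bundle }\mathcal B. \tag{1}
$$

**Proof:** Let each node of the scenario run the code for its name on its input. In every round it receives, from each in-neighbor, the message addressed to its name.

For a slice $\sigma$, the nodes of $\sigma$ behave as the non-faulty processes of an execution with configuration $c_\sigma$. Indeed, every message entering $\sigma$ from outside comes from a name in $F_\sigma$, and the adversary can produce it by simulating the other nodes.

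So with probability 1, the nodes of each slice $\sigma$ decide a common value in $\mathrm{val}(c_\sigma)$. Any two slices of $\mathcal B$ share a node, so this value is the same for all of them. $\Box$

### 2.2 Sufficient Condition for Consensus

In the *full-information algorithm*, the *view* of a process at time 0 is its name and input. In round $t$ it sends its view at time $t-1$. Its view at time $t$ is its name together with the $n-f$ messages heard, labeled by sender. A view determines all earlier views of its owner.

Fix a $T$-round execution $E$ of this algorithm, which we call the *real* execution. A $T$-round execution $W$ is *plausible for $u$* if $u$ is non-faulty in both $E$ and $W$ and has the same view at time $T$ in both. It is *plausible* if it is plausible for some $u$. In particular, $E$ is plausible for each of its non-faulty processes.

A process is *common* to several executions *at time $t$* if it is non-faulty in all of them and has the same view at time $t$ in all of them. The next two lemmas hold for any set of inputs.

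**Lemma 1.** *Let $n\ge5f+1$. Any two plausible executions have a common process at time $T-1$.*

**Proof:** Let $W$ be plausible for $u$, and $W'$ for $u'$. At least $n-2f$ processes are heard by both $u$ and $u'$ in round $T$ of $E$. Since $n-2f>3f$, one of them, say $w$, is non-faulty in all of $E$, $W$ and $W'$. Process $u$ receives the same message from $w$ in $E$ and $W$, so $w$ has the same view at time $T-1$ in these two. The same holds for $E$ and $W'$. $\Box$

**Lemma 2.** *Let $n\ge5f+1$ and $T\ge nm+1$. For any plausible executions $W_1,\dots,W_m$, there is a bundle $\sigma_1,\dots,\sigma_m$, in a scenario with at most $nm$ nodes, such that $c_{\sigma_k}$ is the configuration of $W_k$.*

**Proof:** Let $N_t$ be the set of views held at time $t$ by non-faulty processes in $W_1,\dots,W_m$. Mapping a view to its owner's previous view is a surjection from $N_{t+1}$ onto $N_t$. Also $1\le|N_t|\le nm$. Hence, for some $t\le T-2$, this map is a bijection. Write $v^+$ for the unique successor of $v\in N_t$.

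Take $N_t$ as the set of nodes, each with its owner's name and input. For each name that does not occur, add one node with an arbitrary input. Give these extra nodes arbitrary in-neighbors as allowed by Definition 1.

A node $v\in N_t$ hears the $n-f$ senders recorded in $v^+$. Its in-neighbor named $j$ is the message from $j$ recorded in $v^+$, if that message is a node named $j$. Otherwise it is any node named $j$.

Let $\sigma_k$ be the set of views of the non-faulty processes of $W_k$ at time $t$. If $v\in\sigma_k$, its owner has view $v^+$ at time $t+1$ in $W_k$. A message in $v^+$ from a process that is non-faulty in $W_k$ is that process's view at time $t$, so it belongs to $\sigma_k$. Thus $\sigma_k$ is a slice. By Lemma 1, any two of these slices share a node. $\Box$

Binary consensus, in which the decided bit must be proposed by some non-faulty process, is solvable in closed rounds when $n\ge5f+1$ [5]. Appendix A gives a proof in our model. Let $m$ be the number of configurations.

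---

**Consensus algorithm** for $n\ge5f+1$:

1. Run the full-information algorithm for $nm+1$ rounds.
2. For all configurations $c$ in parallel, run binary consensus. Process $u$ proposes 1 if and only if some execution plausible for $u$ has configuration $c$.
3. Let $S$ be the set of configurations for which 1 is decided. Decide a member of $\bigcap_{c\in S}\mathrm{val}(c)$, chosen by a fixed rule.

---

**Theorem 2.** *For $n\ge5f+1$, condition (1) is sufficient for solving a consensus problem in closed rounds.*

**Proof:** All non-faulty processes obtain the same $S$. They all propose 1 for the real configuration, so it belongs to $S$. Each member of $S$ was proposed by a non-faulty process, so it is the configuration of a plausible execution. By Lemma 2 and (1), the intersection in Step 3 is non-empty. $\Box$

Only scenarios with at most $nm$ nodes were used. Thus, for a finite set of decisions, solvability is decidable.

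## 3 Gather and Core Sets

### 3.1 Necessary Condition for Gather

The following lemma is also used in Section 5.

**Lemma 3.** *Fix any closed-round algorithm.*

*(A) Let $k\ge2$, $s=\lfloor f/(k-1)\rfloor$ and $n\le(k+1)f+s$. There is a partition of $[n]$ into groups $G_1,\dots,G_k$, at least two of them non-empty, with subsets $Y_i\subseteq G_i$ of total size $f+s$, and there is a fault-free schedule with the following property. For each $j$, the processes outside $G_j$ cannot distinguish the execution from one in which $G_j\setminus Y_j$ is faulty and the members of $Y_j$ have any inputs we choose.*

*(B) Let $n\le5f$, and let $a,b$ be two input values. There are disjoint sets $L',R'$ of $f$ non-faulty processes each, and an adversary, with the following property. The members of $L'$ cannot distinguish the execution from one in which the members of $R'$ are non-faulty with any inputs we choose, and all other non-faulty processes have input $a$. The same holds with $L'$ and $R'$ exchanged and $b$ in place of $a$.*

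**Proof:** (A) Since $ks\le f+s\le n$, we can choose disjoint sets $Y_i$, each of size at least $s$, with total size $f+s$. Then $\sum_{j\ne i}|Y_j|\le f$ for every $i$. At most $kf$ processes remain. Add at most $f$ of them to each $Y_i$ to form $G_i$. Each group has at most $2f$ members, so at least two are non-empty.

In every round, let the members of $G_i$ miss all of $\bigcup_{j\ne i}Y_j$. No process outside $G_j$ ever hears a member of $Y_j$. So we may change the inputs of $Y_j$, and let $G_j\setminus Y_j$ be faulty and replay its original messages.

(B) Partition $[n]$ into $L,L',R,R',B$, where $|L'|=|R'|=f$ and the other three sets have at most $f$ members each. The set $B$ is faulty and runs two copies of itself, $B_\ell$ and $B_r$.

- The members of $L\cup L'\cup B_\ell$ have input $a$ and always hear $L\cup L'\cup B_\ell\cup R$.
- The members of $R\cup R'\cup B_r$ have input $b$ and always hear $R\cup R'\cup B_r\cup L$.

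The first side never hears $R'$. So its views also arise when $B$ is non-faulty and acts as $B_\ell$, the set $R$ is faulty and replays its messages, and $R'$ has arbitrary inputs. The second side is symmetric. $\Box$

Part (B) is the construction of [3], included for completeness.

**Theorem 3.** *$n\ge\max(5f,(f+1)^2)+1$ is necessary for gather in closed rounds, even with randomization. For every $n$, gather with deficit $g$ requires $g\ge f+\lfloor f^2/(n-f)\rfloor$.*

**Proof:** In the execution of Lemma 3(A), a process outside $G_j$ cannot output an entry for a member of $Y_j$. Any such entry would violate validity in an indistinguishable execution. For every $j$ there is a process outside $G_j$, so the deficit is at least $f+s$.

If $n\le(f+1)^2$, take $k=f+1$, which gives $s=1$. For general $n$, take $k=\lceil n/f\rceil-1$. Then $k-1\le(n-f)/f$, so $s\ge\lfloor f^2/(n-f)\rfloor$.

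If $n\le5f$, Lemma 3(B) shows in the same way that no member of $L'\cup R'$ is in the common core. The deficit is then at least $2f$. $\Box$

Theorem 3 applies to ACS too, since a solution to ACS solves gather. It also applies to algorithms that use late messages but decide within a fixed number of rounds, because the late messages can be withheld until then.

### 3.2 Sufficient Condition for ACS

A family of slices *splits* a name if two of the slices contain different nodes with that name. Definition 1 gives the following fact.

**Observation 1.** A node that lies in both $\sigma$ and $\tau$ hears no name split by $\{\sigma,\tau\}$. Hence any two slices of a bundle split at most $f$ names.

Indeed, an in-neighbor with such a name would lie in both slices. The next lemma bounds the number of names split by a whole bundle.

**Lemma 4.** *If $n\ge5f+1$, every bundle splits at most $g^*$ names.*

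**Proof:** We treat the two cases in the definition of $g^*$ separately.

**Part I.** We show that if a bundle splits more than $f$ names, then $n\le(f+1)^2$.

Take a minimal such bundle $\mathcal B$. Let $Y$ be the set of names it splits, and write $|Y|=f+s$ with $s\ge1$. By Observation 1, $|\mathcal B|=q+2$ with $q\ge1$.

Call $\sigma$ *critical* for $y\in Y$ if $\mathcal B\setminus\{\sigma\}$ does not split $y$. By minimality, each slice is critical for at least $s$ names.

Suppose two slices $\sigma$ and $\tau$ are both critical for $y$. Then $\{\sigma,\tau\}$ is the only pair that splits $y$, so no third slice is critical for $y$. Moreover, $y$ is absent from the other $q$ slices, since a node named $y$ in one of them would differ from that of $\sigma$ or that of $\tau$.

Let $b$ be the number of names with two critical slices. Counting critical pairs $(\sigma,y)$ gives $(q+2)s\le f+s+b$. Therefore

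$$
q+s\le(q+1)s\le f+b. \tag{2}
$$

Next, every name outside $Y$ lies in some $F_\sigma$. Otherwise a single node with that name would lie in all the slices. It would hear a name in $Y$, because $|Y|>f$, contradicting Observation 1. Hence

$$
n-f-s\le\sum_{\sigma\in\mathcal B}|F_\sigma\setminus Y|\le(q+2)f-bq .
$$

Substituting $s\le f+b-q$ from (2), we obtain

$$
n\le4f+b+q(f-1-b).
$$

If $b\ge f$, then $q\ge1$ gives $n\le5f-1$, which is excluded. So $b\le f-1$. By (2), $q\le f-1+b$, and therefore

$$
n\le4f+b+(f-1)^2-b^2\le(f+1)^2 .
$$

**Part II.** Let a bundle split the set $Y$, where $|Y|=f+s$ and $s\ge1$. We show that $s\le f^2/(n-4f)$.

Let $\varphi$ be the maximum of $|F_\sigma\setminus Y|$ over the bundle. Let $\sigma_0$ attain it, and write $F_0=F_{\sigma_0}$. Then $|F_0\cap Y|\le f-\varphi$.

Each name $u\notin Y$ selects $s$ names of $Y$. If $u$ occurs in some slice, it has a unique node in the bundle, and it selects names heard by that node. Otherwise it selects arbitrarily. Let $A_y$ be the set of names that select $y$. By Observation 1, if $\{\sigma,\tau\}$ splits $y$, then

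$$
A_y\subseteq(F_\sigma\cup F_\tau)\setminus Y .
$$

For $y\in F_0$, this gives $|A_y|\le2\varphi$. For $y\notin F_0$, we may take $\sigma=\sigma_0$, so $|A_y|\le\varphi+|A_y\cap F_0|$. Also $\sum_y|A_y\cap F_0|=s\varphi$. Summing over $y\in Y$,

$$
s(n-f-s)\le(f+s)\varphi+(f-\varphi)\varphi+s\varphi=\varphi\,(2f+2s-\varphi). \tag{3}
$$

The right side is increasing in $\varphi$ for $\varphi\le f+s$.

We next show that $s<f$. For $y\in Y\setminus F_0$, choose $\tau$ such that $\{\sigma_0,\tau\}$ splits $y$. At most $f$ names are absent from $\tau$, and at most $f$ are split by this pair. So at least $|\sigma_0|-2f$ nodes lie in both slices, and none of them hears $y$. Each node of $\sigma_0$ misses exactly $f$ names, so

$$
|Y\setminus F_0|\,(|\sigma_0|-2f)\le f|\sigma_0| .
$$

Since $|\sigma_0|>4f$, we get $|Y\setminus F_0|<2f$. Thus $f+s<3f-\varphi$, that is, $\varphi<2f-s$.

Suppose $s\ge f$. Then $2f-s\le f+s$, and (3) gives $s(n-f-s)<3s(2f-s)$. Hence $n<7f-2s\le5f$, a contradiction. So $s<f$.

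Finally, using $\varphi\le f$ in (3) gives $s(n-3f-s)\le f^2$. Since $s<f$, it follows that $s\le f^2/(n-4f)$. $\Box$

**Theorem 4.** *For $n\ge5f+1$, ACS with deficit $g^*$ is solvable in closed rounds. In particular, $n\ge\max(5f,(f+1)^2)+1$ is sufficient for ACS.*

**Proof:** Given a bundle, define a partial function on the names it does not split. Map each such name to the input of its unique node in the bundle, or to any value if it occurs in no slice. By Lemma 4, this function has at least $n-g^*$ entries. It agrees with every $c_\sigma$ wherever both are defined. So (1) holds, and Theorem 2 applies. $\Box$

## 4 Simulating Asynchronous Algorithms

We now show that closed rounds can run any deterministic asynchronous algorithm, without randomization. We assume $n\ge5f+1$ until Theorem 6, and use two subroutines.

The first, *Grade*, is a standard three-round procedure (Appendix A). Each process enters with a bit and returns a bit, which it may also *commit*. For the non-faulty processes:

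- (G1) If all enter with $v$, then all commit $v$.
- (G2) If one commits $v$, then all return $v$.

In the second, *Exchange*, each process enters with a value from a known finite set. The processes run the full-information algorithm on these values for $2n(g^*+1)+1$ rounds. Process $u$ then *accepts $a$ from $j$* if $j$ has value $a$ in every execution plausible for $u$ in which $j$ is non-faulty. If there is no such execution, $u$ accepts every value from $j$.

**Lemma 5.** *Exchange has the following properties.*

- *(X1) From a non-faulty process, a non-faulty process can accept only the true value.*
- *(X2) There is a set of at least $n-g^*$ processes, called the core, such that from each of them some value is accepted by all non-faulty processes.*

**Proof:** (X1) holds because the real execution is plausible for every non-faulty process.

Call $j$ *disputed* if it is non-faulty with different values in two plausible executions. If $g^*+1$ processes were disputed, at most $2(g^*+1)$ plausible executions would witness this. Lemma 2 would then give a bundle that splits $g^*+1$ names, contradicting Lemma 4. The undisputed processes form the core. $\Box$

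Let $\mathcal A$ be a deterministic asynchronous algorithm, whose $n$ processes we call *machines*. The first step of a machine is triggered by its input, and each later step by one message, received in FIFO order. A step sends finitely many messages.

The schedule of machine $j$ is fixed by answering questions of two kinds.

- $\mathrm{start}(a)$, for $a\in V$. A process answers 1 if it has already accepted from $j$ a value whose input field is $a$.
- $\mathrm{msg}(i,k)$, for $i\in[n]$ and $k\ge1$. A process answers 1 if it has already computed the $k$-th message from machine $i$ to machine $j$.

Otherwise the answer is 0. Fix a sequence $q_1,q_2,\dots$ in which each question occurs infinitely often. Also fix a sequence $\pi_1,\pi_2,\dots$ in which each permutation of $[n]$ occurs infinitely often. In *slot* $(j,r)$, each process keeps a bit for question $q_r$ about machine $j$.

---

**Simulation algorithm**, phase $t\ge1$:

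1. For every $j$, open slot $(j,t)$ with your current answer to $q_t$.
2. For all slots opened so far, run Grade in parallel and keep the returned bits. A slot whose bit you commit is *decided*.
3. Run Grade again on all these slots and keep the returned bits. A slot whose bit you commit is *locked* for this phase.
4. Run Exchange on the value consisting of your input and all your bits. For each $j$, if you accept a value from $\pi_t(j)$, choose one such value and copy its bits into your unlocked slots $(j,r)$.
5. Process the decided slots $(j,1),(j,2),\dots$ of each machine $j$ in order, each once, until no machine can advance.
   - For bit 0, do nothing.
   - For bit 1 and $\mathrm{start}(a)$, start machine $j$ with input $a$, unless it has already started.
   - For bit 1 and $\mathrm{msg}(i,k)$, first wait until that message has been computed. Deliver it if machine $j$ has started and has received exactly $k-1$ messages from machine $i$. Otherwise do nothing.

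---

**Theorem 5.** *Let $n\ge5f+1$. Every execution of the simulation determines a run $R$, in which all machines follow $\mathcal A$, with these properties.*

1. *Non-faulty processes compute only steps of $R$, and each eventually computes every step of $R$.*
2. *If process $j$ is non-faulty and machine $j$ starts, it starts with the input of process $j$.*
3. *At least $n-g^*$ machines start and receive every message sent to them in $R$.*

**Proof:**

**Part I (slots).** Suppose a non-faulty process decides $v$ for a slot in phase $t$. By (G2), all non-faulty processes enter Step 3 with $v$, and by (G1) they all lock it. So they all decide and lock $v$ in every later phase.

A slot that all non-faulty processes open with the same bit is decided at once with that bit. Hence every decided bit is the opening bit of some non-faulty process.

We also need the following fact.

> (K) If $\pi_t(j)$ is non-faulty and in the core of phase $t$, then all slots $(j,r)$ with $r\le t$ are decided in phase $t+1$.

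By (X1) and (X2), every non-faulty process accepts from $\pi_t(j)$ its true value and nothing else. If some non-faulty process has locked $v$ for slot $(j,r)$, then by (G2) the bit of $\pi_t(j)$ is also $v$. So after Step 4 all non-faulty processes hold the bit of $\pi_t(j)$, and (K) follows from (G1).

**Part II (the run).** The steps computed in Step 5 are a function of the decided slots, and more decided slots only add steps. By Part I, a step computed by one non-faulty process in phase $t$ is computed by all of them by phase $t+1$. These steps form $R$. The order in which any one non-faulty process computes them is a valid interleaving. This proves property 1.

A slot decided as 1 was opened with 1 by a non-faulty process. For $\mathrm{start}(a)$, this and (X1) give property 2. For $\mathrm{msg}(i,k)$, it shows that the message belongs to $R$, so the wait in Step 5 ends. Thus the processing of a machine's slots can stop forever only at a slot that is never decided.

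**Part III (progress).** Let $Y$ be the set of processes that are in the core of no phase. By (X2), $|Y|\le g^*$. Let $Z$ be the set of $j\notin Y$ that have a slot that is never decided.

Consider $j\notin Y\cup Z$. In some phase, all non-faulty processes accept a common value from $j$, say with input field $a$. Every later slot for $\mathrm{start}(a)$ is decided as 1, so machine $j$ starts. If the $k$-th message from $i$ to $j$ is sent in $R$, then all sufficiently late slots for $\mathrm{msg}(i,k)$ are decided as 1. By induction on $k$, machine $j$ receives it.

It remains to show that $|Y|+|Z|\le g^*$. Otherwise, choose $Z'\subseteq Z$ with $|Y|+|Z'|=g^*+1$. Since $n-f\ge g^*+1$, some permutation $\pi$ maps $Z'$ into the non-faulty processes outside $Y$. Choose a phase $t$ with $\pi_t=\pi$, late enough that each machine in $Z'$ has an open slot that is never decided.

The set $Y\cup\pi(Z')$ has $g^*+1$ members, so it meets the core of phase $t$. The member in the core is not in $Y$, so it is $\pi(j)$ for some $j\in Z'$. This contradicts (K). $\Box$

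Learners can compute $R$ as well. Each process reports its decided slots in every round, and a learner treats a slot as decided once $f+1$ processes report the same bit for it.

We can now prove the main result.

**Theorem 6.** *For $f\ge1$ and $n\ge3f+1$, the following are equivalent.*

- *(a) $n\ge\max(5f,(f+1)^2)+1$.*
- *(b) ACS is solvable in closed rounds.*
- *(c) Every consensus problem that is solvable asynchronously is solvable in closed rounds.*
- *(d) Gather is solvable deterministically in closed rounds.*
- *(e) Every task that is solvable for learners asynchronously is solvable for learners in closed rounds.*

**Proof:** Theorem 3 shows that each of (b) and (d) implies (a). Theorem 4 shows that (a) implies (b). Since ACS is solvable asynchronously, (c) implies (b). By Appendix B, (e) implies (d).

*(b) implies (c).* We use the similarity argument of Civit et al. [10]. Take an asynchronous algorithm for $\mathrm{val}$, and a configuration $c$ with exactly $n-f$ processes. Fix a finite run in which the other processes are silent and the processes of $c$ all decide some value $v_c$.

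Let $c'$ be any configuration that agrees with $c$ on the processes they share. The same run is a prefix of an execution with configuration $c'$. In that execution, processes only in $c$ are faulty but follow the algorithm, and processes only in $c'$ are slow. Some process belongs to both configurations, so $v_c\in\mathrm{val}(c')$.

Hence it suffices to solve ACS, let $c$ consist of the first $n-f$ entries of the output, and decide $v_c$.

*(a) implies (e).* Here $g^*=f$. Simulate an asynchronous solution $\mathcal A$. Each learner runs its code from $\mathcal A$ on the messages addressed to it in $R$, as it computes them.

Regard the at most $f$ machines not covered by property 3 as faulty. Then $R$ is a legal execution of $\mathcal A$, so every learner decides.

The decisions depend on a finite prefix of $R$. By property 2, this is also a prefix of an execution of $\mathcal A$ with the real configuration $c$. In that execution, the faulty machines have followed $\mathcal A$ so far, and non-faulty machines that have not started are slow. So the set of decisions belongs to $\Delta(c)$. $\Box$

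## 5 Vector Consensus

In *approximate BVC* [1, 2], the inputs lie in $\mathbf R^d$. Every non-faulty process must decide a point in the convex hull of the non-faulty inputs, and any two decisions must be within Euclidean distance $\epsilon$. As in [1], the range of the inputs is bounded in advance: the non-faulty inputs have diameter at most a known $D>\epsilon$.

### 5.1 Necessary Condition for Approximate BVC

**Theorem 7.** *$n\ge\max(5f,(d+2)f+\lfloor f/d\rfloor)+1$ is necessary for approximate BVC in closed rounds, even with randomization.*

**Proof:** If $n\le5f$, apply Lemma 3(B) with points $a,b$ at distance $D$. Validity forces $L'$ to decide $a$ and $R'$ to decide $b$.

If $n\le(d+2)f+\lfloor f/d\rfloor$, apply Lemma 3(A) with $k=d+1$. Give the members of $G_i$ the vertex $e_i$ of a regular simplex with edge length $D$. For each $j\ne i$, a member of $G_i$ cannot exclude that $G_j\setminus Y_j$ is faulty and $Y_j$ has input $e_i$. So its decision lies in the facet opposite $e_j$. This holds for all $j\ne i$, so it decides $e_i$. Two groups are non-empty, and $\epsilon$-agreement fails. $\Box$

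### 5.2 Sufficient Condition for Approximate BVC

Assume the bound of Theorem 7. It is equivalent to $n>5f$ and $n>(d+1)^2f/d$. Let $T=d$ if $d\le6$, and $T=3$ if $d\ge7$.

**Lemma 6.** *After $T$ rounds of the full-information algorithm, any $d+1$ plausible executions have a common process at time 0.*

**Proof:**

**Part I.** Let $3\le m\le d+1$. We show that if every $m-1$ of the executions $W_1,\dots,W_m$ have a common process at time $t+1$, then all $m$ have a common process at time $t$.

Let $u_i$ be common at time $t+1$ to all the executions other than $W_i$. Let $U$ be the set of processes that are non-faulty in all $m$ executions, so $|U|\ge n-mf$. Let $U_i$ be the set of members of $U$ that $u_i$ hears in round $t+1$ of the executions other than $W_i$. Then $|U_i|\ge|U|-f$, and each member of $U_i$ is common to those executions at time $t$.

If the sets $U_i$ were pairwise disjoint, we would have $m(|U|-f)\le|U|$. This gives

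$$
n\le mf+\frac{mf}{m-1}=\frac{m^2f}{m-1}\le\frac{(d+1)^2f}{d},
$$

a contradiction. So some process lies in two of the $U_i$. Since $m\ge3$, it is common to all $m$ executions at time $t$.

**Part II ($d\le6$).** Start from Lemma 1 and apply Part I for $m=3,\dots,d+1$. It follows that any $m$ plausible executions have a common process at time $T-m+1$. For $m=d+1$, this is time 0.

**Part III ($d\ge7$).** Here $n>9f$. Let $Y$ be the set of processes that are non-faulty with different views at time 1 in two of the $d+1$ given executions. Take $y\in Y$, witnessed by executions $W$ and $W'$ that are plausible for $u$ and $u'$ respectively.

All but at most $4f$ of the non-faulty processes of $E$ are non-faulty in $W$ and $W'$ and are heard by both $u$ and $u'$ in round 3. Such a process has the same view at time 2 in $E$, $W$ and $W'$, so it did not hear $y$ in round 2.

On the other hand, each non-faulty process of $E$ hears at least $|Y|-f$ members of $Y$ in round 2. Hence

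$$
(n-f)(|Y|-f)\le4f|Y| .
$$

Since $n-f>8f$, this implies $|Y|<2f$.

Since $n>(d+2)f$, for any $d$ of the given executions some process outside $Y$ is non-faulty in all $d$. It is common to them at time 1. Now apply Part I with $m=d+1$ and $t=0$. $\Box$

---

**Approximate BVC algorithm.** Process $u$ holds a vector $\mathbf v_u$, initially its input. It repeats the following phase $\lceil2\log_{3/2}(D/\epsilon)\rceil$ times and then decides $\mathbf v_u$.

1. Run the full-information algorithm afresh for $T$ rounds, with input $\mathbf v_u$.
2. For an execution $W$, let $\mathcal H(W)$ be the convex hull of its non-faulty inputs. Let $S_u$ be the intersection of $\mathcal H(W)$ over all $W$ plausible for $u$.
3. Set $\mathbf v_u$ to the center of the smallest ball containing $S_u$.

---

Convergence rates independent of $d$ are due to Függer and Nowak [16], and smallest enclosing balls are used for this purpose by Melnyk [17].

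**Theorem 8.** *$n\ge\max(5f,(d+2)f+\lfloor f/d\rfloor)+1$ is sufficient for approximate BVC in closed rounds. The algorithm is deterministic and takes at most $6\lceil2\log_{3/2}(D/\epsilon)\rceil$ rounds. Each message contains at most $n^5$ vectors.*

**Proof:** Consider one phase, and let $\delta$ be the diameter of the non-faulty vectors at its start.

Helly's theorem states that a family of compact convex sets in $\mathbf R^d$ has a common point if every $d+1$ of them do. By Lemma 6, it applies to the hulls $\mathcal H(W)$ of all plausible executions. So the sets $S_u$ of all non-faulty processes share a point. Also $S_u\subseteq\mathcal H(E)$, because $E$ is plausible for $u$.

Let $\mathbf c_u$ and $r_u$ be the center and radius of the ball in Step 3. The center of a smallest enclosing ball is a convex combination of points of the set that lie on its boundary sphere. So $\mathbf c_u\in S_u$, and validity follows by induction on the phases.

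Averaging over that convex combination shows that for every point $\mathbf p$, some $\mathbf x\in S_u$ satisfies

$$
\|\mathbf x-\mathbf p\|^2\ge r_u^2+\|\mathbf c_u-\mathbf p\|^2 .
$$

Let $w$ be another non-faulty process. Apply this inequality to $S_u$ with $\mathbf p=\mathbf c_w$ to obtain $\mathbf x$, and then to $S_w$ with $\mathbf p=\mathbf x$. We get

$$
\delta^2\ge r_u^2+r_w^2+\|\mathbf c_u-\mathbf c_w\|^2 .
$$

Since $S_u$ meets $S_w$, we have $\|\mathbf c_u-\mathbf c_w\|\le r_u+r_w$. Therefore $\delta^2\ge\frac32\|\mathbf c_u-\mathbf c_w\|^2$. Each phase multiplies the squared diameter by at most $2/3$, which gives $\epsilon$-agreement. Finally, each message is a view at time at most 5. $\Box$

Appendix C shows how $S_u$ is computed from the view of $u$.

## 6 Summary

Under Byzantine faults, communication-closed rounds match unrestricted asynchrony exactly when $n>\max(5f,(f+1)^2)$, both for consensus problems and for tasks with learners. For $5f<n\le(f+1)^2$, they lose on the order of $f^2/n$ additional inputs, and condition (1) determines which consensus problems remain solvable. For vector consensus in dimension $d\ge3$, they cost exactly $\lfloor f/d\rfloor$ additional processes.

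The algorithms in Sections 2 to 4 establish computability and are not efficient. The algorithm in Section 5 uses few rounds and polynomially many vectors per message, but its local computation is exponential. The lower bounds rely on the absence of signatures.

## Appendix

### A Grade and Binary Consensus

Let $n\ge5f+1$. A process that enters Grade with bit $x$ executes three rounds.

1. Send $x$. Set $y=v$ if some bit $v$ is heard at least $n-2f$ times, and $y=\bot$ otherwise.
2. Send $y$. Set $z=v$ if some bit $v$ is heard at least $n-2f$ times, and $z=\bot$ otherwise.
3. Send $z$. If some bit $v$ is heard at least $f+1$ times, *adopt* and return $v$, and also commit it if it is heard at least $n-2f$ times. Otherwise return $x$.

Two sets of $n-2f$ senders share more than $f$ processes, and hence a non-faulty one. So at most one bit occurs as $y$ at the non-faulty processes. Only that bit can occur as $z$ at a non-faulty process, or be adopted by one.

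Each process hears at least $n-2f$ non-faulty processes, which gives (G1). If a non-faulty process commits $v$, then at least $n-3f$ non-faulty processes sent $v$ in round 3. Every non-faulty process hears at least $n-4f\ge f+1$ of them and adopts $v$. This gives (G2).

For binary consensus, repeat Grade indefinitely, as in [5]. A process decides a bit when it commits it. It enters the next call with its adopted bit, or with a fresh fair coin if it adopted none. Agreement and validity follow from (G1) and the proof of (G2).

For termination we use a binding argument, as in [15]. Consider the moment when the first non-faulty process finishes round 2 of a call.

- If some non-faulty process already has $y\ne\bot$, then the only bit that can be adopted is already fixed.
- Otherwise, all non-faulty processes heard by the first one have $y=\bot$. So at most $f$ non-faulty processes can have $y\ne\bot$ in this call. Since $2f<n-2f$, every non-faulty process sets $z=\bot$, and none adopts a bit.

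The coins of this call are tossed after that moment. So with conditional probability at least $2^{-n}$, all non-faulty processes enter the next call with the same bit and decide in it. Termination with probability 1 follows.

### B Asynchronous Gather for Learners

For $n\ge3f+1$, the standard gather algorithm [8, 3] sends each input by reliable broadcast [7]. Each non-faulty process outputs a set of pairs $(j,a)$ that it has delivered, and these outputs share at least $n-f$ pairs. Reliable broadcast guarantees that a pair delivered by one non-faulty process is eventually delivered by all. It also guarantees that they deliver at most one value for each $j$, which is the true input if $j$ is non-faulty.

Let each process report its deliveries and its output to the learners. A learner records a pair once $f+1$ processes report delivering it. When the reported outputs of $f+1$ processes are contained in its record, it decides its record.

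This eventually happens, because every pair in a non-faulty output is eventually recorded. The record contains the output of a non-faulty process, and hence the common core. Validity and consistency follow from reliable broadcast.

### C Computing $S_u$

The view of $u$ is a tree of nested views. For each candidate faulty set $F$ with $|F|\le f$ and $u\notin F$, keep the views that are reached from the root without passing through a sender in $F$.

If two kept views have the same owner and time but differ, then no execution plausible for $u$ has faulty set $F$.

Otherwise, the kept views extend to a plausible execution. The kept times of each process form an initial segment. The missing inputs and the later rounds can be filled in arbitrarily, since they do not affect the view of $u$. In particular, all missing inputs may be set to the input of $u$. Conversely, every execution with faulty set $F$ that is plausible for $u$ contains the kept inputs among its non-faulty inputs.

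Therefore $S_u$ is the intersection, over the consistent sets $F$, of the convex hulls of the kept inputs. This is a finite intersection of polytopes.
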